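# Near-Optimal Policies from Q-Learning with Gradient Target Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the policies learned by tabular Q-learning with asymmetric and symmetric gradient target tracking (AGT2-QL and SGT2-QL). Park, Lee and Lee proved that both algorithms converge under i.i.d. sampling, without a rate. Even for standard Q-learning, which is a special case, the best worst-case guarantee we know for an $\varepsilon$-optimal policy is $\tilde O(H^6/(\mu\varepsilon^2))$ samples. Here $H$ is the effective horizon and $\mu$ is the smallest visit frequency. We improve this guarantee without changing the recursions. Under adaptive behavior policies, the greedy policy of the running maximum of the iterates needs only $\tilde O(H^4/(\mu\varepsilon^2))$ samples, plus a burn-in. For the greedy policy of the last iterate under i.i.d. sampling, the exact horizon exponent is $5$ with a constant step-size. One reduction of a balanced step-size lowers it to at most $14/3$. Hard target updates with fully fitted cycles require exponent $5$ for every schedule of periods.

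## 1 Introduction

Target networks stabilize value-based reinforcement learning by separating the estimate being trained from the estimate used for bootstrapping [1]. Park, Lee and Lee [2] proposed to train the target by gradient steps instead of copying it periodically. Their main results (Theorems 3 and 4 in [2]) state that the tabular algorithms converge to $Q^*$ with probability one, under i.i.d. samples from a fixed behavior policy.

Three questions remain. How many samples produce a good policy? What happens when the behavior depends on the estimates, as in epsilon-greedy exploration? Is there a provable advantage over hard updates?

The first question is not answered by sharp value bounds. Standard Q-learning estimates $Q^*$ to accuracy $\varepsilon$ with $\tilde O(H^4/(\mu\varepsilon^2))$ samples, and this order is tight [3, 4]. However, a greedy policy can lose $H$ times the estimation error [5]. The resulting policy guarantee is therefore of order $H^6$.

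We control the Bellman residual instead, and obtain the following horizon factors for an $\varepsilon$-optimal policy. Each multiplies $1/(\mu\varepsilon^2)$, and logarithms are omitted.

| Policy is greedy for | Setting | Factor |
|---|---|---|
| last iterate of Q-learning [3, 4, 5] | fixed behavior policy | $O(H^6)$ |
| running maximum (Theorem 1) | adaptive behavior | $O(H^4)$ |
| last iterate (Theorems 2, 4) | i.i.d., constant step-size | $\Theta(H^5)$ |
| last iterate (Theorem 3) | i.i.d., two balanced step-sizes | $O(H^{14/3})$ |
| last hard target (Theorem 4) | fully fitted cycles, any periods | $\Omega(H^5)$ |

Our upper bounds hold for AGT2-QL, SGT2-QL and standard Q-learning.

## 2 Related works

Li et al. [3] determined the quartic value complexity of Q-learning. Peng [4] sharpened its burn-in on a Markov trajectory, and that burn-in is smaller than ours. Singh et al. [6] give finite-time bounds for smooth iterate-dependent behavior policies. Hard updates are analyzed in [7, 8, 9]. The minimax horizon factor is $H^3$ [10], and variance-reduced algorithms attain it [11]. Our results concern the plain recursions and do not reach that rate.

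Several ideas below come from earlier work. Certifying a policy by a one-sided Bellman inequality is the monotonicity technique of [11]. A running maximum appears, together with penalties, inside the pessimistic algorithm of [12]. Our quadratic identities are forms of the law of total variance [10], and Peng [4] uses a quadratic variance certificate and a reverse-time particle. Lemma 8 is a stochastic counterpart of the square-root residual decay of averaged iterations [13]. The lower bounds adapt the "stay or move" examples for approximate value iteration [14]. A noise-driven lower bound for fitted Q-iteration with function approximation appears in [15].

## 3 Preliminaries

### 3.1 Markov decision problem

Consider a finite MDP with states $\mathcal S$, actions $\mathcal A$, kernel $P$, rewards $r(s,a,s')\in[0,1]$ and discount $\gamma\in[0,1)$. Put $H=1/(1-\gamma)$ and write $x=(s,a)$. The Bellman operator
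$$(\mathcal TQ)(x)=\sum_{s'}P(s'|x)\Big(r(x,s')+\gamma\max_aQ(s',a)\Big)$$
has the fixed point $Q^*$. We write $\mathrm{loss}(Q)$ for the largest value of $\|V^*-V^\pi\|$ over policies $\pi$ that are greedy for $Q$.

An unmarked norm is the maximum norm, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable. Inequalities, products and scalar functions of tables are entrywise. A dot denotes the inner product.

### 3.2 Observation models

Let $\mathcal F_k$ be the history before step $k$. In the *adaptive model*, the pair $x_k$ and the step-size $\alpha_k$ may depend arbitrarily on the history and on extra randomness. Given all of these, $s_k'\sim P(\cdot|x_k)$. In the *i.i.d. model* of [2], the pairs are drawn independently from a positive distribution $d$.

For a budget of $T$ samples and a confidence level $\delta\in(0,1/2]$, put
$$L=\log(2|\mathcal S||\mathcal A|T/\delta).$$

## 4 Q-learning with gradient target tracking

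Fix $\beta>0$ and let $\hat{\mathcal T}_kQ=r(x_k,s_k')+\gamma\max_aQ(s_k',a)$. Only the entries at $x_k$ change at step $k$. AGT2-QL updates them by
$$Q^A\leftarrow Q^A+\alpha_k(\hat{\mathcal T}_kQ^B-Q^A),\qquad Q^B\leftarrow Q^B+\alpha_k\beta(Q^A-Q^B).$$
SGT2-QL uses
$$Q^A\leftarrow Q^A+\alpha_k\big(\hat{\mathcal T}_kQ^B-Q^A+\beta(Q^B-Q^A)\big)$$
and the same rule with $A$ and $B$ exchanged. In both algorithms the two updates are simultaneous. With equal initial tables, SGT2-QL is standard Q-learning.

Throughout, the initial tables have entries in $[0,H]$ and $0\le\alpha_k\le\alpha\le1/(2+2\beta)$. All iterates then stay in $[0,H]$. The positive constants $c$ and $C$ depend only on $\beta$ and may change from line to line.

Besides the last iterate, we consider the running maximum
$$W_T(x)=\max_{k\le T}\max\{Q_k^A(x),Q_k^B(x)\}.$$
It requires one extra table and is never fed back into the updates.

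## 5 Analysis of optimality

The following standard lemma shows that only the residual, and only one of its signs, is multiplied by $H$.

**Lemma 1.** If $Q\le\mathcal TQ+v$ with $v\ge0$, then $\mathrm{loss}(Q)\le\|(Q^*-Q)_+\|+Hv$.

*Proof.* If $\pi$ is greedy for $Q$, its evaluation operator satisfies $Q\le\mathcal T^\pi Q+v$. Iteration gives $Q\le Q^\pi+Hv$. Hence $V^\pi(s)\ge\max_aQ(s,a)-Hv$. ∎

Applying a strictly increasing function to a table preserves its greedy policies. We can therefore use Lemma 1 on a slightly convex transform of the table, whose curvature absorbs the sampling noise.

## 6 Convergence analysis for tabular case

### 6.1 Adaptive behavior

Call a time interval a *round* if $\sum\alpha_k\mathbf 1\{x_k=x\}\ge1$ on it for every $x$. Let $N$ be the largest number of disjoint rounds among the first $T$ steps.

**Theorem 1.** Consider either algorithm in the adaptive model, and put
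$$\mathcal E=CH^{3/2}\sqrt{\alpha L}+4He^{-cN/H}.$$
With probability at least $1-\delta$, both $\|Q_T^A-Q^*\|$ and $\|Q_T^B-Q^*\|$ are at most $\mathcal E$. If the initial tables are zero, then on the same event
$$\mathrm{loss}(W_T)\le\mathcal E.$$

**Corollary 1.** Suppose that, given any history, each pair has at least $\mu\tau$ expected visits in the next $\tau$ steps. Let $0<\varepsilon\le H$, and use the constant step-size $\alpha=c\min\{\varepsilon^2/H^3,1/\tau\}/L$. Then the conclusions of Theorem 1 hold with $\varepsilon$ in place of $\mathcal E$ whenever
$$T\ge CL^2\Big(\frac{H^4}{\mu\varepsilon^2}+\frac{\tau H}{\mu}\Big).$$

The proofs are in Appendix B. The i.i.d. model has $\tau=1$ and $\mu=\min_xd(x)$. The hypothesis also holds for epsilon-greedy trajectories with a fixed exploration rate in a communicating MDP, although $\mu$ may then be small. The leading term has the order that Q-learning needs for values alone [3].

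The fixed behavior policy can also be removed from the asymptotic statement in [2]. By (2) below, both algorithms approximate a weighted maximum-norm contraction. Tsitsiklis's theorem for such iterations [16, Theorem 3] gives almost sure convergence whenever the step-sizes are deterministic, $\sum\alpha_k^2<\infty$, and $\sum\alpha_k\mathbf 1\{x_k=x\}=\infty$ almost surely for all $x$.

### 6.2 The last iterate

In the i.i.d. model, the iterates concentrate around their means more tightly than Theorem 1 places them around $Q^*$. This gives a residual bound smaller than the value bound by a factor $\sqrt H$.

**Theorem 2.** Consider either algorithm in the i.i.d. model, with $\mu=\min_xd(x)$ and constant step-size $\alpha$. Suppose that $\alpha HL\le c$ and $\mu\alpha T\ge CHL$. With probability at least $1-\delta$, each $Q\in\{Q_T^A,Q_T^B\}$ satisfies
$$\|\mathcal TQ-Q\|\le CH\sqrt{\alpha L},\qquad \mathrm{loss}(Q)\le CH^2\sqrt{\alpha L}.$$
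In particular, for $0<\varepsilon\le H$, a suitable $\alpha$ gives $\mathrm{loss}(Q)\le\varepsilon$ whenever $T\ge CH^5L^2/(\mu\varepsilon^2)$.

Theorem 4 shows that this exponent is optimal for constant step-sizes. It can be lowered by reducing the step-size once. Call weights $g(x)\in(0,1]$ *balanced* if $\mu\le g(x)d(x)\le2\mu$ for all $x$, where $\mu=\min_xd(x)$. For uniform sampling, $g\equiv1$ is balanced. In general it suffices to know $d$ up to a small constant factor.

**Theorem 3.** Consider either algorithm in the i.i.d. model, with balanced weights and even $T$. Let $\alpha=C_1HL/(\mu T)$, where $C_1$ is a sufficiently large constant, and use
$$\alpha_k=\alpha\, g(x_k)\quad(k<T/2),\qquad \alpha_k=H^{-1/3}\alpha\, g(x_k)\quad(k\ge T/2).$$
If $0<\varepsilon\le H$ and
$$T\ge\frac{CH^{14/3}L^2}{\mu\varepsilon^2},$$
then $\mathrm{loss}(Q_T^A)$ and $\mathrm{loss}(Q_T^B)$ are at most $\varepsilon$ with probability at least $1-\delta$.

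The proofs are in Appendices C, D and E.

### 6.3 Lower bounds

By *fully fitted hard updates* we mean phased Q-learning [7]. It starts from $Q_0=0$. In cycle $l=1,\dots,J$, it draws $n_l\ge1$ fresh transitions per pair and sets $Q_l$ to the empirical Bellman backup of $Q_{l-1}$. We write $\mu=1/(|\mathcal S||\mathcal A|)$, so that $\sum_ln_l=\mu T$.

**Theorem 4.** Let $H\ge16$. In each case below, the final table $Q$ satisfies
$$\mathbb P\Big(\mathrm{loss}(Q)\ge c\min\Big\{H,\sqrt{H^5/(\mu T)}\Big\}\Big)\ge c.$$

(a) Fix either algorithm, either table, a constant step-size $\alpha>0$, a budget $T$, and $|\mathcal S|\ge3$. The bound holds for some two-action MDP and some equal initial tables, under uniform i.i.d. sampling.

(b) Fix any $n_1,\dots,n_J$. The bound holds for fully fitted hard updates on some two-action MDP with $\lceil H\rceil$ states.

The proof is in Appendix F. Theorems 3 and 4(b) separate gradient target tracking from fully fitted hard updates by a factor $H^{1/3}$, up to logarithms. The advantage comes from gradual updating, so standard Q-learning shares it.

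## 7 Conclusion

The iterates of gradient target tracking yield a near-optimal policy at the quartic cost of value estimation, even under adaptive behavior. For the last iterate, the exponent is exactly $5$ with a constant step-size and at most $14/3$ with two balanced step-sizes. We do not claim that $14/3$ is optimal. Whether the last iterate can reach exponent $4$ remains open.

## Appendix A. Definitions and basic properties

### A.1 A common form

Write $Z=(Q^A,Q^B)$, with coordinates $i=(j,x)$ for $j\in\{A,B\}$. Let $\bar j$ denote the other table. Both algorithms have the form
$$Z_{k+1}=Z_k+\eta_k\Delta_k,\qquad \Delta_k=y_k(Z_k)-Z_k,\qquad \eta_k(j,x)=b_j\alpha_k\mathbf 1\{x_k=x\}\le\tfrac12,\tag{1}$$
where
$$y_k(Z)(j,x_k)=w_j\hat{\mathcal T}_kQ^{\bar j}+(1-w_j)Q^{\bar j}(x_k).$$
The other entries of $y_k$ play no role. For AGT2-QL, $(b_A,w_A)=(1,1)$ and $(b_B,w_B)=(\beta,0)$. For SGT2-QL, $b_j=1/w_j=1+\beta$.

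The mean target is $(\mathcal GZ)^j=w_j\mathcal TQ^{\bar j}+(1-w_j)Q^{\bar j}$, and it fixes $Z^*=(Q^*,Q^*)$. The maps $y_k$ and $\mathcal G$ are monotone, convex and nonexpansive.

Let $K=2(1+\beta)H$. Put $h=1$, except on the $B$ coordinates of AGT2-QL, where $h=1+1/(2H)$. Adding $sh$ to $Z$ adds $sh_{\bar j}(1-w_j/H)$ to the target of table $j$. Hence, for $s\ge0$,
$$\mathcal G(Z+sh)\le\mathcal GZ+s(h-1/K),\tag{2}$$
and the same holds for $y_k$.

We also record that
$$Z\le\mathcal GZ+v\quad\Longrightarrow\quad Q\le\mathcal TQ+(2+\beta)v\ \text{ for }Q=\max\{Q^A,Q^B\}.\tag{3}$$
For SGT2-QL, this follows from $Q\le w_j\mathcal TQ+(1-w_j)Q+v$. For AGT2-QL, the hypothesis reads $Q^A\le\mathcal TQ^B+v$ and $Q^B\le Q^A+v$. The conclusion then holds for each table separately, and hence for their maximum.

Finally, convexity gives $(r+\gamma V)^2\le H+\gamma V^2$. Therefore
$$y_k(Z)(j,x_k)^2\le w_j\Big(H+\gamma\big(\max_aQ^{\bar j}(s_k',a)\big)^2\Big)+(1-w_j)Q^{\bar j}(x_k)^2.\tag{4}$$

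### A.2 Sums over intervals

**Lemma 2.** Let $\mathbb E_k$ denote conditional expectation in a filtration. Let $\xi_k$ be measurable at time $k+1$, with $|\xi_k|\le R$. Fix $z>0$ and $0<\lambda\le1/R$. Each of the following holds for all intervals $I\subset[0,T)$ with probability at least $1-T^2e^{-z}$:
$$\sum_I\xi_k\le\sum_I(\mathbb E_k\xi_k+\lambda\mathbb E_k\xi_k^2)+z/\lambda,\tag{5}$$
$$\sum_I\mathbb E_k\xi_k\le2\sum_I\xi_k+4Rz\qquad\text{if all }\xi_k\ge0.\tag{6}$$

*Proof.* Since $e^u\le1+u+u^2$ for $u\le1$, we have $\mathbb E_ke^{\lambda\xi_k}\le\exp(\lambda\mathbb E_k\xi_k+\lambda^2\mathbb E_k\xi_k^2)$. Markov's inequality and a union bound give (5). For (6), apply (5) to $-\xi_k$ with $\lambda=1/(2R)$. ∎

### A.3 Forgetting the initial tables

Define
$$E_0=h,\qquad M_k=\max_iE_k(i)/h(i),\qquad E_{k+1}=(1-\eta_k)E_k+\eta_kM_k(h-1/K).$$

**Lemma 3.**

(a) $M_k$ is nonincreasing and $M_T\le e^{-cN/H}$.

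(b) Two runs with the same samples and step-sizes differ by at most $2HM_k$ at time $k$.

(c) Suppose that $\mathbb E[\sum_{l=k}^{k+\tau-1}\alpha_l\mathbf 1\{x_l=x\}\mid\mathcal F_k]\ge\mu\alpha\tau$ for all $k$ and $x$, and that $28\alpha\tau L\le1$. Then $N\ge\lfloor\mu\alpha T/4\rfloor$ with probability at least $1-e^{-5L}$.

*Proof.* (a) We have $E_{k+1}\le M_kh$. On a round $[m,n)$, put $\Pi=\prod_{m\le k<n}(1-\eta_k)\le e^{-\min\{1,\beta\}}$. Then $E_n\le M_m(h-(1-\Pi)/K)$, so $M_n\le(1-c/H)M_m$.

(b) By (2) and induction, the absolute difference is at most $HE_k$.

(c) Apply (6) to the step-size totals of consecutive blocks of length $\tau$, with $R=\alpha\tau$ and $z=7L$. After a union bound over $x$, every group of $\lceil3/(\mu\alpha\tau)\rceil$ blocks is a round. Such a group has length at most $4/(\mu\alpha)$. ∎

When several high-probability statements are combined, we apply them with a fixed fraction of $\delta$. This changes only the constants.

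## Appendix B. Proof of Theorem 1

For $0<\theta\le1/(4H)$, let $\psi_\pm(z)=z\pm\theta z^2$. Their derivatives on $[0,H]$ lie in $[1/2,3/2]$. Write $\Pi_{m,n}=\prod_{m\le l<n}(1-\eta_l)$.

**Lemma 4.** Put $v=C(\theta H+\alpha L/\theta)$. With probability at least $1-\delta$, for every $n\le T$,
$$\psi_+(Z_n)\le\Pi_{0,n}\psi_+(Z_0)+\sum_{k<n}\Pi_{k+1,n}\eta_k\,\mathcal G\psi_+(Z_k)+v,\tag{7}$$
and the reverse inequality holds with $\psi_-$ and $-v$. If $Z_0=0$, then on this event $\bar Z_n=\max_{k\le n}Z_k$ satisfies
$$\psi_+(\bar Z_n)\le\mathcal G\psi_+(\bar Z_n)+v.\tag{8}$$

*Proof.* Fix a coordinate and write $y=y_k(Z_k)$. In this proof, $\mathbb E_k$ conditions on $\mathcal F_k$, $x_k$ and $\alpha_k$. We have the identity
$$\psi_\pm(Z_{k+1})=(1-\eta_k)\psi_\pm(Z_k)+\eta_k\psi_\pm(y)\mp\theta\eta_k(1-\eta_k)\Delta_k^2.$$
By (4) and the monotonicity of $\psi_+$, we have $\mathbb E_k\psi_+(y)\le\mathcal G\psi_+(Z_k)+\theta H$ at a visited coordinate. Thus
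$$\psi_+(Z_{k+1})\le(1-\eta_k)\psi_+(Z_k)+\eta_k\big(\mathcal G\psi_+(Z_k)+\theta H\big)+\xi_k,$$
where
$$\xi_k=\eta_k\big(\psi_+(y)-\mathbb E_k\psi_+(y)-\theta\Delta_k^2/2\big).$$
The conditional variance of $\psi_+(y)$ is at most $\mathbb E_k(\psi_+(y)-\psi_+(Z_k))^2\le\frac94\mathbb E_k\Delta_k^2$. It follows that
$$|\xi_k|\le C\alpha H,\qquad \mathbb E_k\xi_k=-\tfrac12\theta\eta_k\mathbb E_k\Delta_k^2,\qquad \mathbb E_k\xi_k^2\le C\alpha\eta_k\mathbb E_k\Delta_k^2.$$
Apply (5) with $\lambda=c\theta/\alpha$ and $z=2L$. For small $c$, the sum on its right side is nonpositive. Hence all interval sums of $\xi_k$ are at most $C\alpha L/\theta$.

The weights $\Pi_{k+1,n}$ are nondecreasing in $k$ and lie in $[0,1]$. Summation by parts therefore gives the same bound for $\sum_{k<n}\Pi_{k+1,n}\xi_k$. Unrolling the recursion proves (7).

For $\psi_-$, use $\mathbb E_k\psi_-(y)\ge\mathcal G\psi_-(Z_k)-\theta H$ and $\xi_k=\eta_k(\mathbb E_k\psi_-(y)-\psi_-(y)-\theta\Delta_k^2/2)$. A union bound covers both signs and all coordinates.

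The weights in (7) sum to one. If $Z_0=0$, every table being averaged, at any time up to $n$, is at most $\mathcal G\psi_+(\bar Z_n)$. This gives (8). ∎

**Step 1: values.** We may assume $\alpha HL\le1/16$, since otherwise $\mathcal E\ge H$. Choose $\theta=\sqrt{\alpha L/H}$, so that $v=C\sqrt{\alpha HL}$. We claim that
$$\psi_+(Z_n)\le Z^*+Kvh+2HE_n.$$
If this holds at time $k$, then (2) gives
$$\mathcal G\psi_+(Z_k)\le Z^*+Kvh-v+2HM_k(h-1/K).$$
Also, $\psi_+(Z_0)\le Z^*+Kvh-v+2HE_0$. Substituting these bounds into (7) and using the recursion for $E_n$ proves the claim by induction.

The same argument gives $\psi_-(Z_n)\ge Z^*-Kvh-2HE_n$. Since $\psi_-(z)\le z\le\psi_+(z)$,
$$\|Z_T-Z^*\|\le2Kv+4HM_T.$$
Lemma 3(a) now gives the value bound.

**Step 2: policy.** By (8) and (3), $\psi_+(W_T)\le\mathcal T\psi_+(W_T)+Cv$. The table $\psi_+(W_T)$ has the same greedy policies as $W_T$, and it dominates $Q_T^A$. Lemma 1 gives $\mathrm{loss}(W_T)\le\|Z_T-Z^*\|+CHv$. ∎

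For Corollary 1, the choice of $\alpha$ makes the first term of $\mathcal E$ at most $\varepsilon/2$. The budget gives $\mu\alpha T\ge CHL$. By Lemma 3(c), the second term is then at most $4He^{-5L}\le\varepsilon/2$. ∎

## Appendix C. Concentration around the mean

In this appendix the samples are i.i.d. and $Z_0$ is deterministic. We take $\alpha_k=\alpha g(x_k)$ for fixed weights $g\le1$, and assume $\alpha HL\le1$. Write
$$\mathbb E_k=\mathbb E[\cdot\mid\mathcal F_k],\qquad q=2L,\qquad \rho_k=\mathcal GZ_k-Z_k,\qquad \bar\eta=\mathbb E\eta_k.$$
Then $\mathbb E_k[\eta_k\Delta_k]=\bar\eta\rho_k$.

### C.1 Lower comparison system

Freeze the maximizing actions in (1) at those selected by $Z_k$. Let $J_k$ be the matrix of the resulting affine update. It is nonnegative and substochastic.

Fix $n\le T$ and a coordinate $i_0$. Define row vectors by $p_n=e_{i_0}$ and $p_k=p_{k+1}J_k$. Freezing a maximizer can only decrease a backup. Therefore any run $Z'$ that uses the same samples from time $k$ onward satisfies
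$$Z'_n(i_0)\ge Z_n(i_0)+p_k\cdot(Z_k'-Z_k).\tag{9}$$

Given the samples, $p_k$ is the distribution at time $k$ of a particle moving backward from $(n,i_0)$. At step $k$, a particle at $i=(j,x)$ *jumps* with probability $\eta_k(i)$. On a jump, it

- moves to $(\bar j,x)$ with probability $1-w_j$;
- moves to the maximizing pair at $s_k'$ in table $\bar j$ with probability $\gamma w_j$;
- dies with probability $w_j/H$.

Jumps alternate between the tables, and $w_A\ge1/(1+\beta)$. The expected number of jumps is thus at most $CH$ for every sample sequence.

**Lemma 5.** We have
$$\Big\|\sum_{k<n}p_{k+1}\cdot\big(\eta_k\Delta_k^2+\mathbb E_k[\eta_k\Delta_k^2]\big)\Big\|_q\le CH^2.\tag{10}$$
If $\tilde Z$ is another run on the same samples, with deterministic $\tilde Z_0$ and $\|Z_0-\tilde Z_0\|\le u$, then
$$\mathbb E\sum_{k<n}p_k\cdot\mathbb E_k\big[\eta_k(\Delta_k-\tilde\Delta_k)^2\big]\le Cu^2.\tag{11}$$

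*Proof.* Squaring (1) and using (4) gives
$$Z_{k+1}^2\le J_kZ_k^2+\eta_kwH-\tfrac12\eta_k\Delta_k^2.$$
Multiply by $p_{k+1}$ and sum over $k$. The probability of death is $\sum_kp_{k+1}\cdot(\eta_kw)/H\le1$, so
$$\sum_kp_{k+1}\cdot(\eta_k\Delta_k^2)\le4H^2.\tag{12}$$

Next put $D_k=Z_k-\tilde Z_k+u$, which lies in $[0,2u]$ by nonexpansiveness. It moves with step $\eta_k$ toward the target $y_k(Z_k)-y_k(\tilde Z_k)+u$. This target is nonnegative. It is also at most the mean of $D_k$ at the destination of a jump, if death is assigned the value $u$. Jensen's inequality gives
$$D_{k+1}^2\le J_kD_k^2+\eta_kwu^2/H-\tfrac12\eta_k(\Delta_k-\tilde\Delta_k)^2.$$
Summing as before yields
$$\sum_kp_{k+1}\cdot\big(\eta_k(\Delta_k-\tilde\Delta_k)^2\big)\le10u^2.\tag{13}$$

It remains to pass to conditional expectations, although $p_{k+1}$ depends on future samples. Let $\xi_k$ be $\mathcal F_{k+1}$-measurable vectors with entries in $[0,R]$. By (6), there is a random $\Gamma\ge1$ with $\|\Gamma\|_q\le CL$ such that
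$$\sum_I\mathbb E_k\xi_k(i)\le2\sum_I\xi_k(i)+R\Gamma$$
for every interval $I$ and every $i$. Split each particle path into the intervals between its jumps, and then average over paths. This gives
$$\sum_kp_{k+1}\cdot\mathbb E_k\xi_k\le2\sum_kp_{k+1}\cdot\xi_k+CHR\Gamma.$$
Replacing $p_{k+1}$ by $p_k$ on the left costs at most $R$ per jump, so that version holds too.

Apply these inequalities to (12) with $R=C\alpha H^2$, and to (13) with $R=C\alpha u^2$. Since $\alpha HL\le1$, we obtain (10) and (11). ∎

### C.2 Fluctuations

We use Theorems 2 and 4 of [17] in the following form. Let $f$ be a function of independent variables, and let $f^{(k)}$ be obtained by resampling variable $k$. Put
$$V^+=\sum_k\mathbb E'(f-f^{(k)})_+^2,$$
where $\mathbb E'$ averages over the new variables only. If $f-f^{(k)}\le R$ for all $k$, then for $q\ge2$,
$$\|f-\mathbb Ef\|_q\le C\Big(\sqrt{q\|V^+\|_{q/2}}+qR\Big).$$

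**Lemma 6.** The variable
$$\Xi=\max_{n\le T}\big(\|Z_n-\mathbb EZ_n\|+\|\rho_n-\mathbb E\rho_n\|\big)$$
is at most $CH\sqrt{\alpha L}$, both in expectation and with probability at least $1-\delta$.

*Proof.* Take $f=Z_n(i_0)$, and let primes denote the resampled update. By (9),
$$f-f^{(k)}\le p_{k+1}\cdot(\eta_k\Delta_k-\eta_k'\Delta_k')\le C\alpha H.$$
By Jensen's inequality, $V^+$ is at most $C\alpha$ times the sum in (10). Hence $\|f-\mathbb Ef\|_q\le CH\sqrt{\alpha L}$.

There are at most $e^L$ choices of $n\ge1$ and $i_0$. Taking the maximum therefore multiplies this $L^q$ bound by at most $e^{1/2}$. Since $Z\mapsto\mathcal GZ-Z$ is $2$-Lipschitz,
$$\|\rho_n-\mathbb E\rho_n\|\le2\|Z_n-\mathbb EZ_n\|+2\mathbb E\|Z_n-\mathbb EZ_n\|.$$
Thus $\|\Xi\|_q\le CH\sqrt{\alpha L}$, and Markov's inequality completes the proof. ∎

## Appendix D. Proof of Theorem 2

The iterate $Z_{T+1}$ is the result of $T$ steps from $Z_1$. Compare it with a run from $Z_0$ on those same $T$ samples. Lemma 3 gives
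$$\|\bar\eta\,\mathbb E\rho_T\|=\|\mathbb EZ_{T+1}-\mathbb EZ_T\|\le2H\,\mathbb EM_T\le4He^{-5L}.$$
Here $\bar\eta\ge c\mu\alpha$ and $\mu\alpha\ge1/T$. Hence $\|\mathbb E\rho_T\|\le CH\sqrt\alpha$. By Lemma 6, $\|\rho_T\|\le CH\sqrt{\alpha L}$ with the required probability.

For AGT2-QL, this bounds $\|\mathcal TQ_T^B-Q_T^A\|$ and $\|Q_T^A-Q_T^B\|$. It therefore bounds the Bellman residual of each table.

For SGT2-QL, exchanging the initial tables exchanges them at all times. Lemma 3(b) thus gives $\|Q_T^A-Q_T^B\|\le2HM_T$. The residual bounds follow from
$$\rho_T^j=w_j(\mathcal TQ_T^{\bar j}-Q_T^{\bar j})+Q_T^{\bar j}-Q_T^j.$$

Finally, apply Lemma 1 and $\|Q-Q^*\|\le H\|\mathcal TQ-Q\|$. The choice $\alpha=c\varepsilon^2/(H^4L)$ gives the sample bound. ∎

## Appendix E. Proof of Theorem 3

### E.1 Decay of the mean residual

The next two lemmas use the setting of Appendix C.

**Lemma 7.** For $0\le k\le n$,
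$$\bar\eta(i_0)\,\mathbb E\rho_n(i_0)\ge\mathbb E\big[p_k\cdot(\bar\eta\rho_k)\big].$$

*Proof.* Insert one independent sample at time $k$. The output of the new run has the law of $Z_{n+1}$, so its mean exceeds $\mathbb EZ_n$ by $\bar\eta\,\mathbb E\rho_n$. Given all the original samples, the inserted increment has mean $\bar\eta\rho_k$. Take expectations in (9). ∎

**Lemma 8.** Let $g$ be balanced. Suppose that some $\tilde Z_0$ with entries in $[0,H]$ satisfies $\tilde Z_0\le\mathcal G\tilde Z_0+v$ and $\|Z_0-\tilde Z_0\|\le u$, where $v\ge0$. Then, for $1\le n\le T$,
$$\mathbb E\rho_n\ge-C\Big(v+H\sqrt{\alpha L}+\frac{u}{\sqrt{\mu\alpha n}}\Big).$$

*Proof.* Balance gives $c\mu\alpha\le\bar\eta\le C\mu\alpha$. Run $\tilde Z$ on the same samples as $Z$. Lemma 7, applied to $\tilde Z$ with insertion time zero, gives $\mathbb E\tilde\rho_k\ge-Cv$ for all $k$. By Lemma 6,
$$\tilde\rho_k\ge-Cv-\tilde\Xi,\qquad \mathbb E\tilde\Xi\le CH\sqrt{\alpha L}.$$
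Now apply Lemma 7 to $Z$ and average over insertion times:
$$\mathbb E\rho_n(i_0)\ge-C\big(v+H\sqrt{\alpha L}\big)-\frac Cn\,\mathbb E\sum_{k<n}p_k\cdot|\rho_k-\tilde\rho_k|.$$
Jensen's inequality gives $\bar\eta(\rho_k-\tilde\rho_k)^2\le\mathbb E_k[\eta_k(\Delta_k-\tilde\Delta_k)^2]$. By Cauchy–Schwarz and (11), the last term has size at most
$$C\Big(\frac1n\,\mathbb E\sum_{k<n}p_k\cdot(\rho_k-\tilde\rho_k)^2\Big)^{1/2}\le\frac{Cu}{\sqrt{\mu\alpha n}}.\qquad∎$$

### E.2 The two phases

Put $n=T/2$ and $F=H\sqrt{\alpha L}$. The budget ensures $F\le c_0\varepsilon H^{-5/6}$, where $c_0$ is as small as desired if $C$ is large. In particular, $\alpha HL\le c_0^2$, so the step-size conditions of the preceding lemmas hold. Assume first that $Z_0=0$.

**Step 1: the first phase.** The means $\mathbb EZ_k$ are nondecreasing for $k\le n$. Indeed, $Z_{k+1}$ is the result of $k$ monotone updates from $Z_1\ge0$. Lemma 6 therefore gives
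$$Z_n\le\bar Z_n\le Z_n+CF.$$
Apply (8) with $\theta=FH^{-11/6}\le1/(4H)$. This gives $v\le CFH^{-1/6}$. Define
$$\tilde Z=\big(\psi_+(\bar Z_n)-\theta H^2\big)_+.$$
Subtracting a nonnegative constant preserves (8), as does taking the maximum with zero. Thus $\tilde Z$ has entries in $[0,H]$ and satisfies
$$\tilde Z\le\mathcal G\tilde Z+CFH^{-1/6},\qquad \|Z_n-\tilde Z\|\le CFH^{1/6}.$$

**Step 2: the second phase.** Condition on a first phase for which these bounds hold. The new step-size $\alpha'=\alpha H^{-1/3}$ satisfies
$$H\sqrt{\alpha'L}=FH^{-1/6},\qquad \mu\alpha'n\ge H^{2/3}.$$
All three terms in Lemma 8 are therefore at most $CFH^{-1/6}$. Applying Lemma 6 to the second phase gives
$$Z_T\le\mathcal GZ_T+CFH^{-1/6}.$$
The two SGT2-QL tables coincide for this initialization. Hence (3) and its proof give, for either algorithm and either final table,
$$Q\le\mathcal TQ+CFH^{-1/6}.\tag{14}$$

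**Step 3: conclusion.** For large $C_1$, Lemma 3 applied to the first phase gives $M_T\le e^{-cN/H}\le e^{-5L}$. Since $\alpha'\ge1/T$, we have $He^{-5L}\le FH^{-1/6}$. By Lemma 3(b), (14) therefore holds for arbitrary initial tables.

Theorem 1 gives $\|Q-Q^*\|\le CF\sqrt H$. Lemma 1 now yields $\mathrm{loss}(Q)\le CFH^{5/6}\le\varepsilon$. ∎

## Appendix F. Proof of Theorem 4

For independent uniform signs $\sigma_k$, the Paley–Zygmund inequality and symmetry give
$$\mathbb P\Big(\sum_kt_k\sigma_k\ge\tfrac12\Big(\sum_kt_k^2\Big)^{1/2}\Big)\ge\frac3{32}.\tag{15}$$

In every example, state $0$ has two actions, *stay* and *go*, and *stay* returns to $0$. The states $+$ and $-$ are absorbing, with rewards $1$ and $0$. A *lottery* has reward zero and leads to $+$ or $-$ with equal probability. Unused states are absorbing with reward zero.

### F.1 Constant step-sizes

**Case 1: $\mu\alpha T\le H/4$.** Give *stay* reward zero. Let *go* have reward $1/2$ and lead to an absorbing state with reward $1/2$. Start at $Z^*$, except that both *stay* entries equal $H$.

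The *go* entries remain $H/2$. Freezing the maximizer at *stay* bounds each *stay* entry below by $H$ times the survival probability of its particle. Averaged over the samples, this particle dies with probability at most $\mu\alpha/H$ per step. Thus $\mathbb E[H-Q(0,\text{stay})]\le H/4$. By Markov's inequality, *stay* is strictly greedy with probability at least $1/2$, and its loss is $H/2$.

**Case 2: $\mu\alpha T>H/4$.** Let *go* be a lottery, whose value is $m=\gamma H/2$. Give *stay* reward $\gamma/2-\zeta$, where $0<\zeta\le1/4$. Then $Q^*(0,\text{stay})=m-\zeta$, and staying forever loses $H\zeta$. Start at $Z^*$, so that the entries at $\pm$ remain exact.

Freeze the maximizer at state $0$ to *go*. Call a particle jump a *backup* if it takes one of the last two branches in Appendix C.1. For the particle started at action $a$ in the chosen table, let $t_k^a$ be the probability of a backup from *go* at step $k$. These numbers depend only on the sampled pairs. If $\sigma_k$ denotes the lottery outcome, then
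$$Q(0,\text{stay})-Q(0,\text{go})\ge-\zeta+m\sum_k(t_k^{\rm stay}-t_k^{\rm go})\sigma_k.\tag{16}$$

Let $I$ consist of the last $2\lfloor1/(4\mu\alpha)\rfloor$ steps. Since $\mu\alpha\le1/12$, we have $1/3\le\mu\alpha|I|\le1/2$. Averaged over the samples, both particles have the same probability $p$ of making a first backup in $I$. Moreover, $p\ge c$: at most one preliminary jump is needed, and we can allot half of $I$ to it and half to the backup.

The *stay* particle needs a second backup to reach the lottery. Given the first, this occurs in $I$ with probability at most $\mu\alpha|I|\le1/2$. Hence
$$D=\sum_{k\in I}(t_k^{\rm go}-t_k^{\rm stay})\le1$$
has mean at least $p/2$, and $\mathbb P(D\ge p/4)\ge p/4$.

By Markov's inequality, *go* is sampled at most $4/(p\alpha)$ times in $I$ with probability at least $1-p/8$. On both events, Cauchy–Schwarz gives $\sum_k(t_k^{\rm go}-t_k^{\rm stay})^2\ge c\alpha$.

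Take $\zeta=\min\{1/4,cH\sqrt\alpha\}$ with a small constant. By (15) and (16), *stay* is strictly greedy with probability at least $c$. Since $\alpha>H/(4\mu T)$, its loss has the claimed order. ∎

### F.2 Hard target updates

**Case 1: $J\le H/4$.** Give *stay* reward $1/4$. Let *go* have reward zero and lead to $+$ through a deterministic path of $J$ zero-reward states. Then $Q_J(0,\text{go})=0$, so *stay* is strictly greedy. The true value of *go* is $\gamma^{J+1}H\ge H/2$, so the loss is at least $H/4$.

**Case 2: $J>H/4$.** Among the $\lfloor H/8\rfloor$ cycles immediately before $J$, choose $l$ with $n_l\le16\mu T/H$. Put $D=J-1-l$. Then $l-1\ge H/16$ and $\gamma^{D+2}\ge1/2$.

Let *go* lead to a lottery after $D$ deterministic zero-reward steps. If $D=0$, *go* is itself the lottery. Otherwise, the second action at the lottery state leads to $-$ with reward zero. Give *stay* reward $\gamma^{D+1}/2-\zeta$, where $0<\zeta\le1/4$, so that staying forever loses $H\zeta$.

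Write $H_k=H(1-\gamma^k)$, and let $\hat p_k$ be the fraction of lottery samples in cycle $k$ that lead to $+$. Then
$$Q_J(0,\text{go})=\gamma^{D+1}H_l\hat p_{l+1},\qquad Q_J(0,\text{stay})\ge\tfrac12\gamma^{D+1}-\zeta+\gamma^{D+2}H_{l-1}\hat p_l.$$
By (15) and independence, with probability at least $3/64$ we have
$$\hat p_l\ge\tfrac12+\frac1{4\sqrt{n_l}},\qquad \hat p_{l+1}\le\tfrac12.$$
On this event, the identity $H_l=1+\gamma H_{l-1}$ gives
$$Q_J(0,\text{stay})-Q_J(0,\text{go})\ge-\zeta+\frac{H_{l-1}}{8\sqrt{n_l}}.$$
Take $\zeta=\min\{1/4,H_{l-1}/(16\sqrt{n_l})\}$, so that *stay* is strictly greedy. Since $H_{l-1}\ge cH$ and $n_l\le16\mu T/H$, its loss is at least $c\min\{H,\sqrt{H^5/(\mu T)}\}$. ∎
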